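\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{Aone}{Assumption A1}
\newtheorem*{Atwo}{Assumption A2}
\newtheorem*{Athree}{Assumption A3}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[The discrepancy principle in Hilbert scales]
{Implicit iteration methods in Hilbert scales: the discrepancy principle with and without safety factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Ill-posed problems, Hilbert scales, implicit iteration method, discrepancy principle, order optimal error bounds, lower bounds}
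\subjclass[2020]{47A52, 65J20, 65J22}

\begin{abstract}
Implicit iteration methods in Hilbert scales are commonly stopped when the residual reaches $C\delta$, where $\delta$ is the noise level. We bound the error for every $C\ge1$ under a two-sided link condition and a general source condition within the usual saturation limit. Neither operator monotonicity nor convexity is assumed. If the spectrum of the scale generator has no large gaps, a lower bound matches this estimate for small $\delta$, up to constant factors in the error and in $C^2-1$. For an operator of smoothing order $a$, a penalty of order $s>0$ and solution smoothness $0<p\le 2s+a$, the choice $C=1$ is order optimal if $p\ge as/(2a+s)$. Below this threshold, under the spectral condition, its worst case error is infinite. There is a second threshold for $-a/2<s<0$. Under the same spectral condition we also characterize the link functions for which $C=1$ gives convergence for every solution.
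\end{abstract}
\maketitle

\section{Introduction}

We consider the ill-posed equation
\begin{equation}\label{eq}
Ax=y
\end{equation}
with an injective operator $A\in\mathcal L(X,Y)$ between real Hilbert spaces whose range $\mathcal R(A)$ is not closed. The solution $x^\dagger$ is to be recovered from data $y^\delta$ with $\|y^\delta-y\|\le\delta$. Let $B$ be an unbounded self-adjoint operator in $X$ with a bounded positive inverse $G$, and let $s\in\mathbb R$. The \emph{implicit iteration method in Hilbert scales} starts from $x_0^\delta=x_0$ and computes
\begin{equation}\label{it}
x_k^\delta=x_{k-1}^\delta+(A^*A+\alpha_kB^{2s})^{-1}A^*(y^\delta-Ax_{k-1}^\delta),\qquad k=1,\dots,n,
\end{equation}
with numbers $\alpha_k>0$. The amount of regularization is governed by $\sigma_n=\sum_{k=1}^n1/\alpha_k$. The discrepancy principle \cite{mo66} selects it so that
\[
d_n:=\|Ax_n^\delta-y^\delta\|
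\]
equals $C\delta$, or has just fallen below this level. We call $C\ge1$ the \emph{safety factor}.

For $n=1$ the method is Tikhonov regularization. Natterer \cite{na84} proved that it attains the optimal rate $\delta^{p/(a+p)}$ with an a priori parameter, provided $\|Ax\|\sim\|B^{-a}x\|$, $x^\dagger\in\mathcal D(B^p)$ and $p\le2s+a$. Later work has dealt with
\begin{enumerate}
\item[(i)] general regularization schemes and a posteriori rules \cite{ehn96,ta96},
\item[(ii)] general link conditions $\|Ax\|\sim\|\varrho(G)x\|$ \cite{mt06,npt05},
\item[(iii)] negative $s$, used for preconditioning \cite{en05},
\item[(iv)] oversmoothing penalties for nonlinear problems, for logarithmic source conditions and in Banach spaces \cite{hm18,hp20,kp22,mh22}.
\end{enumerate}

The paper closest to ours is that of Jin and Tautenhahn \cite{jt11}. Their main results, \cite[Theorems 4.5 and 4.6]{jt11}, give order optimality of \eqref{it} with the discrepancy principle for general $\varrho$ and $x^\dagger-x_0\in\mathcal D(B^p)$. They require operator monotonicity of one auxiliary function, convexity of another, and $C>1$. The value $C=1$ is known to be allowed when $0\le s\le p$; see \cite{nair99} for Tikhonov regularization and \cite[Theorem 4.8]{jt11} for \eqref{it}. Outside this range, the rate results known to us assume $C>1$, among them the more recent ones in \cite{hm18,kp22}. They leave open whether the safety factor is needed.

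We answer this question and remove the other two hypotheses as well. All results assume a two-sided link condition (A1 below). Bounds on source sets assume the general form of the restriction $p\le2s+a$ (A2). Lower bounds and divergence statements also assume that the spectrum of $G$ has no large gaps (A3).
\begin{enumerate}
\item[(a)] Theorem \ref{upper} bounds the error for every $C\ge1$ by an explicit function $\Omega$. Theorem \ref{main} shows that, for small $\delta$, this function gives the true order of the worst case error, up to a constant factor in its argument $C^2-1$. The operators $A^*A$ and $G$ need not commute.
\item[(b)] In Natterer's setting, $C=1$ is order optimal if and only if $p\ge p_*$, where
\begin{equation}\label{pstar}
p_*=\frac{as}{2a+s}\quad(s\ge0),\qquad p_*=\frac{a|s|}{a+2s}\quad(-a/2<s<0).
\end{equation}
For $p<p_*$ we find the exact power of $C-1$ at which the error blows up (Theorem \ref{power}).
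\item[(c)] In the same setting, with $C=1$, $s>-a/4$ and $s\ne0$, each individual solution is either recovered at the rate $\delta^{p_*/(a+p_*)}$ or has infinite worst case error at every noise level (Theorem \ref{indiv}).
\item[(d)] For $s\ne0$, the choice $C=1$ gives convergence for all $x^\dagger\in X$ if and only if $\varrho(t/K)\le\varrho(t)^2$ for some $K>1$ and all small $t$ (Theorem \ref{severe}).
\end{enumerate}

Operator monotonicity is avoided by a classical interpolation theorem of Peetre \cite{pe68}. The new ingredients are an estimate for the correlation between exact data and noise, which replaces the triangle inequality in the usual analysis, and a construction of noise for which this estimate is attained.

Section 2 contains the assumptions and the interpolation tool. Upper bounds are proved in Section 3 and lower bounds in Section 4. Section 5 is devoted to $C=1$, and Section 6 draws some conclusions for the choice of $s$ and $C$.

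\section{Preliminaries}

\subsection{Smoothness assumptions}
After a translation we may take $x_0=0$, and we do so from now on. Put $\bar t=\|G\|$. An \emph{index function} is a continuous, strictly increasing function on $(0,\bar t\,]$ with limit $0$ at the origin.

\begin{Aone}
There are an index function $\varrho$ and constants $M\ge m>0$ with
\[
m\|\varrho(G)x\|\le\|Ax\|\le M\|\varrho(G)x\|,\qquad x\in X,
\]
and $\chi(t):=t^{2s}\varrho(t)$ is an index function too.
\end{Aone}

\begin{Atwo}
The solution belongs to $M_{\varphi,E}=\{\varphi(G)v:\|v\|\le E\}$, where $E>0$ and $\varphi$ is an index function for which $\chi/\varphi$ is nondecreasing.
\end{Atwo}

The requirement on $\chi$ in A1 is automatic for $s\ge0$, and for any $s$ it follows from the monotonicity in A2. For $\varphi(t)=t^p$ that monotonicity always holds if $s\ge p$. If $s\le p$, it is the condition in \cite{jt11} that $h(t)/\sqrt t$ be decreasing. For $\varrho(t)=t^a$ it reads $p\le2s+a$.

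We use the index functions
\[
\psi(t)=\varphi(t)\varrho(t),\qquad \psi_s(t)=t^s\varrho(t)=\sqrt{\chi(t)\varrho(t)} .
\]
Whenever A2 is in force, we suppose $0<\delta\le ME\psi(\bar t)$ and set
\begin{equation}\label{omega}
t_\delta=\psi^{-1}\Bigl(\frac{\delta}{ME}\Bigr),\qquad \omega(\delta)=E\varphi(t_\delta).
\end{equation}
A method is \emph{order optimal} if its error on $M_{\varphi,E}$ is $O(\omega(\delta))$. This is the benchmark of \cite{jt11,npt05}. The last assumption is needed for lower bounds only.

\begin{Athree}
There is $\gamma_0\in(0,1)$ such that each interval $[\gamma_0u,u]$ with $0<u\le\psi_s(\bar t)$ meets the spectrum of $\psi_s(G)$.
\end{Athree}

It holds if the spectrum of $G$ is $[0,\bar t\,]$. It also holds if $\varrho$ is a power and $G$ has eigenvalues $t_k\sim k^{-j}$ with some $j>0$.

\subsection{Properties of the iteration}
Let $Y_0=\overline{\mathcal R(A)}$. By A1 we have $A=MV\varrho(G)$ with an isomorphism $V:X\to Y_0$ such that
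\begin{equation}\label{V}
\tfrac mM\|z\|\le\|Vz\|\le\|z\|,\qquad z\in X.
\end{equation}
The same bounds hold for $V^*:Y_0\to X$, which we extend by zero on $Y_0^\perp$. Define
\[
\Lambda(t)=M^2\psi_s(t)^2,\qquad\bar\lambda=\Lambda(\bar t),\qquad H=AG^{2s}A^*=V\Lambda(G)V^*.
\]
Then $0\le H\le\bar\lambda$, and the null space of $H$ is $Y_0^\perp$. Functions of $H$ that are singular at $0$ are applied only to elements of $Y_0$. We write $P_J$ for the spectral projection of $H$ belonging to a set $J$, and $P_\mu=P_{(0,\mu]}$.

The operator $G^{2s}A^*=M\chi(G)V^*$ is bounded and satisfies
\[
(A^*A+\alpha B^{2s})G^{2s}A^*=A^*(H+\alpha).
\]
Hence \eqref{it} is well defined for both signs of $s$. With $e=y^\delta-y$ and $r_n(u)=\prod_{k=1}^n\alpha_k/(\alpha_k+u)$, induction gives
\begin{equation}\label{rep}
y^\delta-Ax_n^\delta=r_n(H)y^\delta,\qquad A(x_n^\delta-x^\dagger)=(I-r_n(H))e-r_n(H)y .
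\end{equation}
As in \cite{hg98} and \cite[Proposition 2.1]{jt11}, the convexity of $r_n$ and the expansion of the polynomial $1/r_n$ yield
\begin{equation}\label{filter}
\max\{0,1-\sigma_nu\}\le r_n(u)\le\frac1{1+\sigma_nu},\qquad u\ge0 .
\end{equation}
For $n=0$ we put $\sigma_0=0$ and $r_0=1$.

\subsection{Interpolation with quasi-concave functions}
A function $F:(0,\infty)\to(0,\infty)$ is \emph{quasi-concave} if $F(u)$ is nondecreasing and $F(u)/u$ is nonincreasing. In this case
\begin{equation}\label{qc}
\min\{1,u/\beta\}\le F(u)/F(\beta)\le\max\{1,u/\beta\},\qquad u,\beta>0 .
\end{equation}
The next proposition is a form of Peetre's theorem \cite{pe68}; see also \cite[Section 5.4]{bl76} and \cite{mm08}. We include the proof in order to track the constant
\[
c_0:=2M/m\ge2 .
\]

\begin{proposition}\label{peetre}
Let A1 hold and let $F$ be quasi-concave. Then, for all $z\in X$ and with infinite values allowed,
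\[
c_0^{-1}\|F(\Lambda(G))^{-1}z\|\le\|F(H)^{-1}Vz\|\le c_0\|F(\Lambda(G))^{-1}z\| .
\]
\end{proposition}

\begin{proof}
For a bounded self-adjoint operator $S$ and $\beta>0$ let
\[
k_S(\beta,z)^2:=\inf_w\bigl\{\|z-Sw\|^2+\beta^2\|w\|^2\bigr\}=\beta^2\bigl((S^2+\beta^2)^{-1}z,z\bigr).
\]
We have $Vz-Hw=V(z-\Lambda(G)V^*w)$, and $V^*$ maps $Y_0$ onto $X$. Thus \eqref{V} implies
\begin{equation}\label{K}
\tfrac mM\,k_{\Lambda(G)}(\beta,z)\le k_H(\beta,Vz)\le\tfrac Mm\,k_{\Lambda(G)}(\beta,z).
\end{equation}

The function $f(\xi)=F(\xi^{-1/2})^{-2}$ is quasi-concave. Its least concave majorant lies between $f$ and $2f$. Like every nonnegative concave function on $(0,\infty)$, the majorant has the form $a_0+a_1\xi+\int\min\{\xi,\beta^{-2}\}\,d\nu(\beta)$ with $a_0,a_1\ge0$ and a positive measure $\nu$ on $(0,\infty)$. We put $\xi=u^{-2}$ and note that $(u^2+\beta^2)^{-1}$ lies between $\frac12\min\{u^{-2},\beta^{-2}\}$ and $\min\{u^{-2},\beta^{-2}\}$. This gives
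\[
\frac1{2F(u)^2}\le a_0+\frac{a_1}{u^2}+\int\frac{d\nu(\beta)}{u^2+\beta^2}\le\frac2{F(u)^2}.
\]
Integrate the middle expression against the spectral measure of $Vz$ for $H$, and against that of $z$ for $\Lambda(G)$. Corresponding terms differ by a factor of at most $(M/m)^2$. For the last term this is \eqref{K}. For the first two it follows from \eqref{K} as $\beta\to\infty$ and $\beta\to0$. The assertion follows.
\end{proof}

We define $R$ and, under A2, $\Psi$ on $(0,\bar\lambda]$ by
\[
R(\Lambda(t))=M\varrho(t),\qquad\Psi(\Lambda(t))=ME\psi(t).
\]
Both are extended as constants for $u>\bar\lambda$, and $\Psi(0)=0$. For $u=\Lambda(t)$ one has
\begin{equation}\label{dict}
\frac{\sqrt u}{R(u)}=t^s,\quad\frac{\Psi(u)}{R(u)}=E\varphi(t),\quad\frac u{R(u)}=M\chi(t),\quad\frac u{\Psi(u)}=\frac{M\chi(t)}{E\varphi(t)} .
\end{equation}
In particular, $R$ and $\Psi$ are quasi-concave. With $\lambda_\delta=\Lambda(t_\delta)$ we have $\Psi(\lambda_\delta)=\delta$ and $\omega(\delta)=\delta/R(\lambda_\delta)$. Taking $F=R$ and $F=\Psi$ in Proposition \ref{peetre}, and recalling $Ax=V(M\varrho(G)x)$, we get the following.

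\begin{corollary}\label{norms}
Let A1 hold.
\begin{enumerate}
\item[(i)] For all $x\in X$ we have $c_0^{-1}\|x\|\le\|R(H)^{-1}Ax\|\le c_0\|x\|$. Every $y\in Y_0$ with $\|R(H)^{-1}y\|<\infty$ lies in $\mathcal R(A)$.
\item[(ii)] Let $\varphi$ be as in A2. If $x\in M_{\varphi,E}$, then $\|\Psi(H)^{-1}Ax\|\le c_0$. Every $y\in Y_0$ with $\|\Psi(H)^{-1}y\|\le1/c_0$ lies in $A(M_{\varphi,E})$.
\end{enumerate}
\end{corollary}

\section{Discrepancy principle}

\subsection{Parameter choice and error function}

\begin{definition}\label{adm}
Fix $1\le C_1\le C_2$ and $q\ge1$. A choice of $n$ and $\alpha_1,\dots,\alpha_n$ is \emph{admissible} if $d_n\le C_2\delta$ and at least one of the following holds:
\begin{enumerate}
\item[(a)] $n\ge1$ and $d_n\ge C_1\delta$;
\item[(b)] $n\ge2$, $d_{n-1}\ge C_1\delta$ and $\sigma_n\le q\sigma_{n-1}$;
\item[(c)] $\sigma_n\le q/\bar\lambda$.
\end{enumerate}
\end{definition}

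Case (a) is rule (4.2) of \cite{jt11}, and case (b) covers the sequential rule (4.3), (4.4) there. Case (c) takes care of immediate termination. For example, if $\alpha_k=2^{1-k}\alpha_1$, then stopping at the first $n$ with $d_n\le C\delta$ is admissible with $C_1=C_2=C$ and $q=\max\{3,\bar\lambda/\alpha_1\}$.

For $0<\eta\le1$ we define $\tau$ and $t$ by
\begin{equation}\label{pair}
\begin{aligned}
\psi(\tau)&=\eta^2\psi(t_\delta),&\quad\psi_s(t)&=\eta^{-1}\psi_s(\tau)&&\text{if }s\ge0,\\
\psi(\tau)&=\eta\,\psi(t_\delta),&\quad\psi_s(t)&=\eta\,\psi_s(\tau)&&\text{if }s<0 .
\end{aligned}
\end{equation}
If $s\ge0$, then A2 gives $\eta^{-2}\psi_s(\tau)^2=\psi(t_\delta)\chi(\tau)/\varphi(\tau)\le\psi_s(t_\delta)^2$. So $t$ exists and $\tau\le t\le t_\delta$. If $s<0$, then $t\le\tau\le t_\delta$. The error will be described by
\begin{equation}\label{Omega}
Q(\eta)=E\varphi(\tau)\Bigl(\frac t\tau\Bigr)^s,\qquad
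\Omega(\delta,\kappa)=\sup\bigl\{Q(\eta):0<\eta\le1,\ \eta^2\ge\min\{\kappa,1\}\bigr\},
\end{equation}
where $\kappa\ge0$. Note that $\Omega(\delta,\kappa)\ge Q(1)=\omega(\delta)$ and that $\Omega(\delta,0)$ may be infinite.

In terms of $\mu=\Lambda(\tau)$ and $\lambda=\Lambda(t)$, these definitions become
\begin{equation}\label{pair2}
\begin{aligned}
\Psi(\mu)&=\eta^2\delta,&\quad\lambda&=\mu/\eta^2,&\quad Q(\eta)&=\eta\delta/R(\lambda)&&\text{if }s\ge0,\\
\Psi(\mu)&=\eta\delta,&\quad\lambda&=\eta^2\mu,&\quad Q(\eta)&=\eta^2\delta/R(\lambda)&&\text{if }s<0 .
\end{aligned}
\end{equation}
In both cases $Q(\eta)=\Psi(\mu)\sqrt{\lambda/\mu}\,/R(\lambda)$, by \eqref{dict}.

\subsection{Auxiliary estimates}
For $\beta>0$ we introduce
\[
\tilde r(u)=\frac\beta{\beta+u},\qquad\ell(u)=\min\{1,u/\beta\},\qquad\varepsilon^2=(\ell(H)e,e).
\]
The number $\varepsilon$ measures the part of the noise that can be fitted at level $\beta$. The first proposition shows that it may be much smaller than $\delta$.

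\begin{proposition}\label{key}
Let A1 and A2 hold, let $\beta<\lambda_\delta$, and suppose $\|\tilde r(H)y^\delta\|\ge C_1\delta$ with $C_1\ge1$. Define $D>0$ by
\begin{equation}\label{D}
D^2=\max_{0<\mu\le\beta}\min\bigl\{\delta\Psi(\mu),\ \Psi(\mu)^2\beta/\mu\bigr\}.
\end{equation}
Then
\begin{equation}\label{keyest}
(C_1^2-1)\delta^2+\tfrac14\varepsilon^2\le6c_0^2D^2 .
\end{equation}
\end{proposition}

\begin{proof}
The function in \eqref{D} is continuous and tends to $0$ as $\mu\to0$, so the maximum exists. Since $\Psi(\beta)<\delta$, the choice $\mu=\beta$ shows $D\ge\Psi(\beta)$. By \eqref{qc} we have $\tilde r(u)\Psi(u)\le\Psi(\beta)\le D$ for all $u$. For $0<u\le\beta$, definition \eqref{D} says that $\Psi(u)\le D^2/\delta$ or $\Psi(u)^2\le D^2u/\beta$. Together these facts give
\[
\tilde r(u)^2\Psi(u)^2\le D^4/\delta^2+D^2\ell(u),\qquad u\ge0 ,
\]
and hence $\|\tilde r(H)\Psi(H)e\|\le D^2+D\varepsilon$. By Corollary \ref{norms}(ii), $y=\Psi(H)v$ with $\|v\|\le c_0$. Therefore
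\begin{equation}\label{two}
\|\tilde r(H)y\|\le c_0D,\qquad|(\tilde r(H)^2y,e)|\le c_0D(D+\varepsilon).
\end{equation}
Next we expand the right hand side of
\[
(C_1^2-1)\delta^2+\|e\|^2\le\|\tilde r(H)(y+e)\|^2
\]
and use $1-\tilde r^2\ge1-\tilde r\ge\ell/2$. With \eqref{two} we arrive at
\[
(C_1^2-1)\delta^2+\tfrac12\varepsilon^2\le c_0^2D^2+2c_0D^2+2c_0D\varepsilon .
\]
Since $2c_0D\varepsilon\le4c_0^2D^2+\varepsilon^2/4$ and $2c_0\le c_0^2$, this proves \eqref{keyest}.
\end{proof}

\begin{proposition}\label{noise}
Let A1 and A2 hold, let $\beta<\lambda_\delta$, and let $D$ be given by \eqref{D}. There is $\eta\in(0,1]$ such that
\[
D\le\eta\delta\qquad\text{and}\qquad\|R(H)^{-1}\ell(H)e\|\le(1+\varepsilon/D)\,Q(\eta).
\]
\end{proposition}

\begin{proof}
Let $s\ge0$. By \eqref{dict}, $\sqrt u/R(u)$ is nondecreasing. Hence $\ell(u)/R(u)^2\le R(\beta)^{-2}$ for all $u>0$, and
\[
\|R(H)^{-1}\ell(H)e\|\le\varepsilon/R(\beta).
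\]
Let $\mu$ be a maximizer in \eqref{D}. Put $\eta^2=\Psi(\mu)/\delta$ and $\lambda=\mu/\eta^2$, in accordance with \eqref{pair2}. Then $D=\eta\delta\min\{1,\sqrt{\beta/\lambda}\}$. We distinguish $\beta\ge\lambda$ and $\beta\le\lambda$, and use the monotonicity of $R(u)$ in the first case and of $\sqrt u/R(u)$ in the second. Both times we find $D/R(\beta)\le\eta\delta/R(\lambda)=Q(\eta)$, which proves the claim.

Let $s<0$. Now $\Psi(u)/\sqrt u$ is increasing on $(0,\bar\lambda]$, so $D=\Psi(\beta)$. Put $\eta=D/\delta$, $\mu=\beta$ and $\lambda=\eta^2\beta$. For $u\le\lambda$, the monotonicity of $u/R(u)$ gives
\[
\ell(u)/R(u)\le\eta^2/R(\lambda)=Q(\eta)/\delta .
\]
The function $\sqrt{\ell(u)}/R(u)$ is nonincreasing because $s<0$. For $u\ge\lambda$ we thus have
\[
\sqrt{\ell(u)}/R(u)\le\eta/R(\lambda)=Q(\eta)/D .
\]
Splitting $e$ at $\lambda$ and applying these two bounds completes the proof.
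\end{proof}

\subsection{Error bounds in $X$}

\begin{theorem}\label{upper}
Let A1 and A2 hold and let $1\le C_1\le C_2$. For every admissible parameter choice,
\begin{equation}\label{up}
\|x_n^\delta-x^\dagger\|\le c_0(C_2+7qc_0)\ \Omega\Bigl(\delta,\frac{C_1^2-1}{6c_0^2}\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
By Corollary \ref{norms}(i) and \eqref{rep}, the error is at most $c_0(N_1+N_2)$, where
\[
N_1=\|R(H)^{-1}r_n(H)y\|,\qquad N_2=\|R(H)^{-1}(I-r_n(H))e\| .
\]
Since $\Psi/R$ is nondecreasing, Corollary \ref{norms}(ii) yields
\begin{equation}\label{tail}
\|R(H)^{-1}P_{\lambda_\delta}y\|\le c_0\,\omega(\delta).
\end{equation}
Moreover, $\|r_n(H)y\|\le d_n+\delta\le(C_2+1)\delta$. Splitting $y$ at $\lambda_\delta$, we obtain
\[
N_1\le(c_0+C_2+1)\,\omega(\delta).
\]

If $n=0$, then $N_2=0$. Otherwise put $\beta=q/\sigma_n$. By \eqref{filter} we have $0\le1-r_n\le q\ell$, so that $N_2\le q\|R(H)^{-1}\ell(H)e\|$. In the case $\beta\ge\lambda_\delta$, inequality \eqref{qc} gives $N_2\le q\delta/R(\beta)\le q\,\omega(\delta)$.

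In the case $\beta<\lambda_\delta$, alternative (c) of Definition \ref{adm} is excluded. So there is $j\in\{n-1,n\}$ with $d_j\ge C_1\delta$ and $\sigma_j\ge1/\beta$. By \eqref{filter}, $r_j\le\tilde r$, and hence $\|\tilde r(H)y^\delta\|\ge C_1\delta$. Propositions \ref{key} and \ref{noise} now provide $\varepsilon\le5c_0D$ and a number $\eta\in(0,1]$ with
\[
C_1^2-1\le6c_0^2\eta^2,\qquad N_2\le q(1+5c_0)Q(\eta).
\]
In all cases $N_1+N_2$ is at most $c_0+C_2+1+q(1+5c_0)\le C_2+7qc_0$ times the value of $\Omega$ in \eqref{up}.
\end{proof}

\begin{corollary}\label{old}
Under the assumptions of Theorem \ref{upper}, let $c=c_0(C_2+7qc_0)$.
\begin{enumerate}
\item[(i)] If $C_1>1$, then $\|x_n^\delta-x^\dagger\|\le c\max\{1,\sqrt6\,c_0(C_1^2-1)^{-1/2}\}\,\omega(\delta)$.
\item[(ii)] If $s\ge0$ and $\varphi(t)/t^s$ is nondecreasing, then $\|x_n^\delta-x^\dagger\|\le c\,\omega(\delta)$ for all $C_1\ge1$.
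\end{enumerate}
\end{corollary}

\begin{proof}
For $s\ge0$ we have $(t/\tau)^s\le\psi_s(t)/\psi_s(\tau)=1/\eta$. For $s<0$, \eqref{pair} gives
\begin{equation}\label{ratio}
(t/\tau)^s=\frac{\chi(t)}{\eta\,\chi(\tau)}\le\frac1\eta .
\end{equation}
Thus $Q(\eta)\le\omega(\delta)/\eta$, and (i) follows. In case (ii), $\tau\le t\le t_\delta$ implies $Q(\eta)\le E\varphi(t)\le\omega(\delta)$.
\end{proof}

\begin{remark}
For $\varphi(t)=t^p$, part (i) is the conclusion of \cite[Theorems 4.5 and 4.6]{jt11}, now without operator monotonicity and convexity. Part (ii) recovers the rate of \cite[Theorem 4.8]{jt11}. It does not replace that theorem, which has a smaller constant and needs only the left inequality in A1.
\end{remark}

\section{Lower bounds}

In this section A1 and A3 are assumed. We write
\[
\gamma=(\gamma_0/c_0)^2\le\tfrac14,\qquad J(\lambda)=(\gamma\lambda,\lambda],\qquad c_1=\gamma/c_0 .
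\]

\subsection{Construction of unfavorable noise}

\begin{proposition}\label{bands}
We have $P_{J(\lambda)}\ne0$ for all $0<\lambda\le\bar\lambda$.
\end{proposition}

\begin{proof}
Abbreviate $L=\Lambda(G)$. The operator $S=L^{1/2}V^*VL^{1/2}$ has the same nonzero spectrum as $H$, and $(m/M)^2L\le S\le L$. By A3, $L$ has a spectral point $\lambda_0\in[\gamma_0^2\lambda/2,\lambda/2]$.

Suppose that $S$ has no spectrum in $[(m/M)^2\lambda_0,\lambda_0]$. Let $X=X_-\oplus X_+$ be the decomposition into the spectral subspaces of $S$ below and above this interval. The quadratic form of $L-\lambda_0$ is uniformly negative on $X_-$ and uniformly positive on $X_+$. Hence, for some $c>0$ and all $z_\pm\in X_\pm$,
\[
\bigl((L-\lambda_0)(z_++z_-),\,z_+-z_-\bigr)\ge c\,\|z_++z_-\|^2 .
\]
So the self-adjoint operator $L-\lambda_0$ is bounded below, which contradicts the choice of $\lambda_0$. Thus $H$ has a spectral point in $[2\gamma\lambda,\lambda/2]$, and this interval lies in the interior of $J(\lambda)$.
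\end{proof}

In the next construction, a small component of $y$ keeps the residual above $C\delta$ until noise in another part of the spectrum has been fitted.

\begin{proposition}\label{force}
Let $\delta>0$, $0<\eta^2\le\gamma$, $1\le C^2\le1+\eta^2/4$ and $\mu,\lambda\in(0,\bar\lambda]$. Let $y=Ax^\dagger$ satisfy $\|P_\mu y\|\ge b$, where either
\[
\text{\rm(a)}\quad b=\eta^2\delta,\ \ \lambda=\mu/\eta^2\qquad\text{or}\qquad\text{\rm(b)}\quad b=\eta\delta,\ \ \lambda=\eta^2\mu .
\]
Then there is $y^\delta\in Y_0$ with $\|y^\delta-y\|=\delta$ such that every iterate with $d_n\le C\delta$, for any $n$ and any $\alpha_1,\dots,\alpha_n$, obeys
\begin{equation}\label{forced}
\|x_n^\delta\|\ge\frac{c_1}{10}\cdot\frac{b\sqrt{\lambda/\mu}}{R(\lambda)} .
\end{equation}
If $P_{J(\lambda)}y=0$, the same lower bound holds for $\|x_n^\delta-x^\dagger\|$.
\end{proposition}

\begin{proof}
Put $J=J(\lambda)$. By Proposition \ref{bands} there is a unit vector $f\in\mathcal R(P_J)$ with $P_Jy=\|P_Jy\|f$. From \eqref{filter} we have
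\begin{equation}\label{f2}
r_n(u)^2\ge1-2\sigma_nu,\qquad1-r_n(u)\ge\frac{\sigma_nu}{1+\sigma_nu}.
\end{equation}

In case (a), $J$ is disjoint from $(0,\mu]$, and we choose
\[
e=\delta\sqrt{1-\eta^2}\,\frac{P_\mu y}{\|P_\mu y\|}+\eta\delta f .
\]
Then $\|e\|=\delta$ and, since $\eta^2\le1/4$,
\[
\|P_\mu y^\delta\|^2\ge\delta^2\bigl(\eta^2+\sqrt{1-\eta^2}\bigr)^2\ge\delta^2(1+\eta^2/2).
\]
By \eqref{f2}, the condition $d_n\le C\delta$ implies $(1-2\sigma_n\mu)(1+\eta^2/2)\le1+\eta^2/4$. It follows that $\sigma_n\mu\ge\eta^2/9$, that is, $\sigma_n\lambda\ge1/9$. Consequently $1-r_n\ge\gamma/10$ on $J$. In addition, $\|P_Jy^\delta\|\ge\eta\delta=b\sqrt{\lambda/\mu}$.

In case (b) we choose $e=\delta f$. Then $(r_n(H)y,r_n(H)e)\ge0$, and \eqref{f2} gives
\[
d_n^2\ge(1-2\sigma_n\mu)\eta^2\delta^2+(1-2\sigma_n\lambda)\delta^2=(1+\eta^2-4\sigma_n\lambda)\delta^2 .
\]
So $d_n\le C\delta$ implies $\sigma_n\lambda\ge3\eta^2/16$, and therefore $1-r_n\ge\gamma\eta^2/10$ on $J$. In addition, $\eta^2\|P_Jy^\delta\|\ge\eta^2\delta=b\sqrt{\lambda/\mu}$.

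In both cases we have shown
\[
\|P_JAx_n^\delta\|=\|(I-r_n(H))P_Jy^\delta\|\ge\frac\gamma{10}\,b\sqrt{\lambda/\mu}.
\]
Corollary \ref{norms}(i) gives $\|x\|\ge\|P_JAx\|/(c_0R(\lambda))$ for every $x\in X$. We apply this to $x_n^\delta$ and, if $P_Jy=0$, to $x_n^\delta-x^\dagger$.
\end{proof}

\subsection{The order of the worst case error}
From now on $C_1=C_2=C$. An admissible choice exists whenever $\operatorname{dist}(y^\delta,Y_0)<C\delta$. Indeed, either $n=0$ will do, or $d_1=C\delta$ for some $\alpha_1$ by continuity. This condition can fail only if $C=1$ and $\operatorname{dist}(y^\delta,Y_0)=\delta$, and we leave such data aside. Fix $q$ and any rule that returns an admissible choice for all other data. Its worst case error is
\[
\Delta(\delta,C)=\sup\bigl\{\|x_n^\delta-x^\dagger\|:\ x^\dagger\in M_{\varphi,E},\ \|y^\delta-Ax^\dagger\|\le\delta\bigr\}.
\]
We can now state the main result.

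\begin{theorem}\label{main}
Let A1, A2 and A3 hold, let $C\ge1$, and let $\delta$ be so small that $\lambda_\delta\le c_1\bar\lambda$. Then
\begin{equation}\label{twosided}
\frac{c_1^2}{10}\ \Omega\Bigl(\delta,\frac{4(C^2-1)}{c_1^2}\Bigr)\le\Delta(\delta,C)\le c_0(C+7qc_0)\ \Omega\Bigl(\delta,\frac{C^2-1}{6c_0^2}\Bigr).
\end{equation}
In particular, the choice $C=1$ is order optimal if and only if $\Omega(\delta,0)=O(\omega(\delta))$. No method has a worst case error on $M_{\varphi,E}$ below $c_1^2\,\omega(\delta)$.
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{upper}. For $0<\mu\le\bar\lambda$ choose a unit vector $f_\mu\in\mathcal R(P_{J(\mu)})$ and put $y_\mu=c_1\Psi(\mu)f_\mu$. By \eqref{qc}, $\|\Psi(H)^{-1}y_\mu\|\le c_1/\gamma=1/c_0$. So $y_\mu=Ax_\mu$ for some $x_\mu\in M_{\varphi,E}$, by Corollary \ref{norms}(ii).

First take $\mu=\lambda_\delta$. Then $\|y_\mu\|\le\delta$, so the data $y^\delta=0$ are compatible with both solutions $\pm x_\mu$. Every method therefore has a worst case error of at least
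\[
\|x_\mu\|\ge\frac{c_1\delta}{c_0R(\lambda_\delta)}\ge c_1^2\,\omega(\delta).
\]
This proves the last assertion. It also proves the lower bound in \eqref{twosided} when $4(C^2-1)\ge c_1^2$.

Now let $0<\eta\le1$ satisfy $C^2-1\le c_1^2\eta^2/4$, and let $\mu,\lambda$ be given by \eqref{pair2}. We apply Proposition \ref{force} to $y_\mu$ with $b=c_1\Psi(\mu)$ and with modified parameters $\eta',\lambda'$.
\begin{itemize}
\item For $s\ge0$ we use case (a) with $\eta'=\sqrt{c_1}\,\eta$ and $\lambda'=\lambda/c_1$. Here $\lambda'\le\lambda_\delta/c_1\le\bar\lambda$.
\item For $s<0$ we use case (b) with $\eta'=c_1\eta$ and $\lambda'=c_1^2\lambda$.
\end{itemize}
In both cases $\eta'^2\le\gamma$ and $C^2\le1+\eta'^2/4$, and $J(\lambda')$ is disjoint from $J(\mu)$. By \eqref{dict} we also have $\sqrt{\lambda'}/R(\lambda')\ge\sqrt\lambda/R(\lambda)$ in both cases. Hence
\[
\Delta(\delta,C)\ge\frac{c_1^2}{10}\cdot\frac{\Psi(\mu)\sqrt{\lambda/\mu}}{R(\lambda)}=\frac{c_1^2}{10}\,Q(\eta).
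\]
It remains to take the supremum over $\eta$.
\end{proof}

\section{Discrepancy principle without safety factor}

\subsection{The finitely smoothing case}
Let $p_*$ be given by \eqref{pstar}, and put
\[
\zeta=\frac s{2(a+s)}-\frac p{a+p}\quad(s\ge0),\qquad
\zeta=\frac{|s|}{2(a+s)}-\frac p{2(a+p)}\quad(s<0).
\]
A direct computation shows that $\zeta$ has the same sign as $p_*-p$.

\begin{theorem}\label{power}
Let A1 and A2 hold with $\varrho(t)=t^a$ and $\varphi(t)=t^p$, where $a>0$ and $0<p\le2s+a$. Let $1\le C\le2$.
\begin{enumerate}
\item[(i)] If $p\ge p_*$, then $\Delta(\delta,C)\le c_0(2+7qc_0)\,E^{a/(a+p)}(\delta/M)^{p/(a+p)}$.
\item[(ii)] If $p<p_*$, A3 holds and $\lambda_\delta\le c_1\bar\lambda$, then $\Delta(\delta,1)=\infty$. For $C>1$,
\[
\Delta(\delta,C)\sim(C-1)^{-\zeta}\,E^{a/(a+p)}\delta^{p/(a+p)},
\]
with two-sided constants independent of $\delta$, $E$ and $C$.
\end{enumerate}
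\end{theorem}

\begin{proof}
For $s\ge0$, \eqref{pair} gives $\tau=\eta^{2/(a+p)}t_\delta$ and $t/\tau=\eta^{-1/(a+s)}$. For $s<0$ it gives $\tau=\eta^{1/(a+p)}t_\delta$ and $t/\tau=\eta^{1/(a+s)}$. In both cases $Q(\eta)=\eta^{-2\zeta}\omega(\delta)$. Thus $\Omega(\delta,\kappa)=\omega(\delta)$ if $\zeta\le0$, and $\Omega(\delta,\kappa)=\min\{1,\kappa\}^{-\zeta}\omega(\delta)$ if $\zeta>0$. Theorems \ref{upper} and \ref{main} finish the proof.
\end{proof}

\subsection{Individual solutions}
For $C=1$ and a fixed $x^\dagger\in X$, let $\Delta_1(\delta,x^\dagger)$ be the supremum of $\|x_n^\delta-x^\dagger\|$ over the data with $\|y^\delta-Ax^\dagger\|\le\delta$. Denote by $\Pi_t$ the spectral projection of $G$ for $(0,t]$. Decay conditions on such projections are familiar from converse results; see \cite{ne97}. Here such a condition decides whether the error is finite at all.

\begin{theorem}\label{indiv}
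Let A1 hold with $\varrho(t)=t^a$, and let $s>-a/4$, $s\ne0$.
\begin{enumerate}
\item[(i)] If $\|\Pi_tx^\dagger\|=O(t^{p_*})$ as $t\to0$, then $\Delta_1(\delta,x^\dagger)=O(\delta^{p_*/(a+p_*)})$ as $\delta\to0$.
\item[(ii)] If this condition fails and A3 holds, then $\Delta_1(\delta,x^\dagger)=\infty$ for every $\delta>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The assumptions on $s$ imply $0<p_*<2s+a$. Define $\Psi$ and $\omega$ with $\varphi(t)=t^{p_*}$ and $E=1$. On $(0,\bar\lambda]$, the functions $R(u)$ and $\Psi(u)$ are multiples of $u^\nu$ and $u^\theta$, where
\[
\nu=\frac a{2(a+s)},\qquad\theta=\frac{a+p_*}{2(a+s)},\qquad0<\nu<\theta<1 .
\]
From \eqref{pstar} we find $\theta=\nu/(\frac12+\nu)<\frac12$ for $s>0$, and $\theta=\nu/(2-2\nu)>\frac12$ for $s<0$. Below, $c$ denotes constants independent of $\delta$, $\beta$, $\mu$ and $e$.

Suppose $\|P_\mu y\|=O(\mu^\theta)$. Summing geometric series over the intervals $(2^{i-1}\mu,2^i\mu]$, $i\in\mathbb Z$, gives
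\begin{equation}\label{dyadic}
\|H^{-j}P_\mu y\|\le c\mu^{\theta-j}\quad(j<\theta),\qquad\|H^{-j}(I-P_\mu)y\|\le c\mu^{\theta-j}\quad(j>\theta).
\end{equation}
We also have
\[
\tfrac12\|P_\beta y\|^2\le k_H(\beta,y)^2\le\|P_\beta y\|^2+\beta^2\|H^{-1}(I-P_\beta)y\|^2 .
\]
So $\|P_\mu y\|=O(\mu^\theta)$ is equivalent to $k_H(\beta,y)=O(\beta^\theta)$. The same holds for $\Lambda(G)$ in place of $H$. By \eqref{K}, both conditions are therefore equivalent to $\|\Pi_tG^ax^\dagger\|=O(t^{a+p_*})$. One more dyadic summation, now for $G$, shows
\begin{equation}\label{besov}
\|P_\mu y\|=O(\mu^\theta)\quad\Longleftrightarrow\quad\|\Pi_tx^\dagger\|=O(t^{p_*}).
\end{equation}

(i) The proof of Theorem \ref{upper} uses the inclusion $x^\dagger\in M_{\varphi,E}$ only through \eqref{two} and \eqref{tail}. As $\Omega(\delta,0)=\omega(\delta)$ for $p=p_*$, it suffices to verify these estimates with some constant $c\ge2$ in place of $c_0$. Estimate \eqref{tail} is \eqref{dyadic} with $j=\nu$. For $\beta<\lambda_\delta$ we have
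\[
\|\tilde r(H)y\|\le k_H(\beta,y)\le c\Psi(\beta)\le cD .
\]
For the second part of \eqref{two} we use \eqref{dyadic} with $j=1/2$. If $s<0$, the Cauchy--Schwarz inequality gives
\[
|(\tilde r(H)^2y,e)|\le\bigl(\sqrt\beta\,\|H^{-1/2}P_\beta y\|+\|\tilde r(H)y\|\bigr)\varepsilon\le cD\varepsilon .
\]
If $s>0$, choose $\mu\in(0,\beta)$ with $\Psi(\mu)/\mu=\delta/\beta$. This is possible since $\theta<1$ and $\Psi(\beta)<\delta$. Then $\delta\Psi(\mu)=\Psi(\mu)^2\beta/\mu\le D^2$. Using $\tilde r(u)^2\le\sqrt{\ell(u)\beta/u}$, we get
\[
|(\tilde r(H)^2y,e)|\le\delta\|P_\mu y\|+\sqrt\beta\,\|H^{-1/2}(I-P_\mu)y\|\,\varepsilon\le c(D^2+D\varepsilon).
\]

(ii) By \eqref{besov} there are $\mu_k\to0$ such that $b_k=\|P_{\mu_k}y\|$ satisfies $b_k/\mu_k^\theta\to\infty$. Note that $b_k\to0$. Fix $\delta>0$. For large $k$ we apply Proposition \ref{force} with $b=b_k$ and $\mu=\mu_k$.

If $s>0$, we use case (a), in which $\lambda=\mu_k\delta/b_k\to0$. The bound \eqref{forced} is then a fixed multiple of $\delta^{1/2-\nu}(b_k/\mu_k^\theta)^{1/2+\nu}$. If $s<0$, we use case (b), in which $\lambda=\mu_kb_k^2/\delta^2$. The bound is then a fixed multiple of $\delta^{2\nu-1}(b_k/\mu_k^\theta)^{2-2\nu}$. Both expressions tend to infinity.
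\end{proof}

\subsection{The infinitely smoothing case}
For $s=0$ no safety factor is needed, by Corollary \ref{old}(ii). For $s\ne0$ the deciding condition is
\begin{equation}\label{E}
\text{there are }K>1\text{ and }t_0>0\text{ with }\ \varrho(t/K)\le\varrho(t)^2\ \text{ for }0<t\le t_0 .
\end{equation}
It holds for $\varrho(t)=\exp(-t^{-a})$ with $K=2^{1/a}$. It fails for powers, and also if $\varrho(t)=\exp(-\log^2t)$ near the origin.

\begin{theorem}\label{severe}
Let A1 hold and let $s\ne0$.
\begin{enumerate}
\item[(i)] If \eqref{E} holds, then $C=1$ is order optimal on every set $M_{\varphi,E}$ as in A2. Moreover, $\Delta_1(\delta,x^\dagger)\to0$ as $\delta\to0$ for every $x^\dagger\in X$.
\item[(ii)] If \eqref{E} fails and A3 holds, there is $x^\dagger\in X$ with $\Delta_1(\delta,x^\dagger)=\infty$ for every $\delta>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\delta$ be so small that $t_\delta\le t_0$ and $\varrho(t_\delta)\le1$. We claim that $Q(\eta)\le K^{2|s|}\omega(\delta)$ for all $\eta$. This is clear if $1/K\le t/\tau\le K$. If $s>0$ and $\tau<t/K$, then $\varrho(\tau)\le\varrho(t)^2$, and \eqref{pair}, \eqref{pair2} give
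\[
Q(\eta)^2=\frac{E^2\psi(t_\delta)\psi(\tau)}{\varrho(t)^2}\le E^2\psi(t_\delta)\varphi(\tau)\le\omega(\delta)^2 .
\]
If $s<0$ and $t<\tau/K$, then \eqref{ratio} gives
\[
Q(\eta)\le E\varphi(\tau)\frac{\chi(\tau/K)}{\eta\,\chi(\tau)}\le K^{2|s|}\frac{E\psi(\tau)}\eta=K^{2|s|}E\psi(t_\delta)\le K^{2|s|}\omega(\delta).
\]
Order optimality now follows from Theorem \ref{upper}.

For convergence we adapt the observation of Math\'e and Hofmann \cite{mh08} that every element satisfies some source condition. Choose $t_k\downarrow0$ with $\|\Pi_{t_k}x^\dagger\|\le4^{-k}$, and set
\[
\varphi(t)=\chi(t)+\sum_{k\ge1}2^{-k}\min\{1,\chi(t)/\chi(t_k)\}.
\]
This is an index function, and $\chi/\varphi$ is nondecreasing. Since $\varphi\ge2^{-k-1}$ on $(t_{k+1},t_k]$, we have $\|\varphi(G)^{-1}x^\dagger\|<\infty$. So A2 holds for some $E$, and $\omega(\delta)\to0$.

(ii) For any $K>1$ and $c>0$ there are arbitrarily small $t$ with $\varrho(t)^2<c\,\varrho(t/K)$. Otherwise two applications of the opposite inequality would give $\varrho(t/K^2)\le c^{-3}\varrho(t)^4\le\varrho(t)^2$ for all small $t$, which is \eqref{E}.

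Put $K_k=4^{k/|s|}$ and select $t_k$ with
\begin{equation}\label{tk}
\varrho(t_k)^2\le K_k^{-2|s|}\varrho(t_k/K_k).
\end{equation}
Let $\tau_k=t_k/K_k$ if $s>0$, and $\tau_k=t_k$ if $s<0$. Let $\mu_k=\Lambda(\tau_k)$. We take the $t_k$ so small that $\mu_{k+1}\le\gamma\mu_k$ and $\chi(\tau_k)\le4^{-k}$. With unit vectors $f_k\in\mathcal R(P_{J(\mu_k)})$ we define
\[
y=\sum_{k\ge1}b_kf_k,\qquad b_k=2^{-k}R(\mu_k)=2^{-k}M\varrho(\tau_k).
\]
By \eqref{qc}, $\|R(H)^{-1}y\|\le1/\gamma$, so $y=Ax^\dagger$ for some $x^\dagger\in X$. The $f_k$ are orthogonal, whence $\|P_{\mu_k}y\|\ge b_k$.

Fix $\delta>0$ and let $k$ be large; in particular, let $2^k\delta\ge M$. We apply Proposition \ref{force} with $b=b_k$ and $\mu=\mu_k$. If $s>0$, we use case (a). Here $\lambda=2^k\delta M\chi(\tau_k)\to0$, and \eqref{tk} gives
\[
\Lambda(K_k\tau_k)\le M^2\chi(\tau_k)\le\lambda .
\]
If $s<0$, we use case (b). Here \eqref{tk} gives
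\[
\sqrt\lambda=\sqrt{\mu_k}\,b_k/\delta\le M\tau_k^s\varrho(\tau_k)^2\le M\psi_s(\tau_k/K_k),
\]
that is, $\lambda\le\Lambda(\tau_k/K_k)$. In both cases \eqref{dict} yields $\sqrt\lambda/R(\lambda)\ge4^k\tau_k^s$, while $b_k/\sqrt{\mu_k}=2^{-k}\tau_k^{-s}$. By \eqref{forced}, there are data of noise level $\delta$ for which $\|x_n^\delta\|\ge2^kc_1/10$. As $k$ is arbitrary, the proof is complete.
\end{proof}

\section{Practical consequences}

Consider the finitely smoothing case with $s>0$ and $0<p\le2s+a$. Since $p_*<\min\{a,s/2\}$, Theorem \ref{power} shows that no safety factor is needed if $s\le2p$, or if $p\ge a$. If only $p>0$ is known, then under A3 the value $C=1$ is unsafe for every $s>0$. A fixed $C>1$ is always order optimal, and by Corollary \ref{old} the error constant grows at most like $(C-1)^{-1/2}$ as $C\to1$.

\begin{example}
In the test problem of \cite[Section 6]{jt11}, $A$ is the Green operator of the second derivative on $(0,1)$ with Dirichlet conditions. The scale is given by $Be_k=ke_k$, where $e_k(\xi)=\sqrt2\sin k\pi\xi$. Thus A1 holds with $a=2$, A3 holds, and $p_*=2s/(4+s)$ for $s>0$.

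The solution $x^\dagger(\xi)=\xi$ has coefficients $|(x^\dagger,e_k)|=\sqrt2/(k\pi)$, so that $\|\Pi_tx^\dagger\|\sim t^{1/2}$. By Theorem \ref{indiv}, the undiscretized method with $C=1$ converges to this solution for $0<s\le4/3$. For $s>4/3$ its worst case error at this solution is infinite at every noise level.
\end{example}

\begin{thebibliography}{99}
\bibitem{bl76} J. Bergh and J. L\"ofstr\"om, \emph{Interpolation Spaces}, Springer, Berlin, 1976.
\bibitem{en05} H. Egger and A. Neubauer, Preconditioning Landweber iteration in Hilbert scales, \emph{Numer. Math.} 101 (2005), 643--662.
\bibitem{ehn96} H. W. Engl, M. Hanke and A. Neubauer, \emph{Regularization of Inverse Problems}, Kluwer, Dordrecht, 1996.
\bibitem{hg98} M. Hanke and C. W. Groetsch, Nonstationary iterated Tikhonov regularization, \emph{J. Optim. Theory Appl.} 98 (1998), 37--53.
\bibitem{hm18} B. Hofmann and P. Math\'e, Tikhonov regularization with oversmoothing penalty for non-linear ill-posed problems in Hilbert scales, \emph{Inverse Problems} 34 (2018), 015007.
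\bibitem{hp20} B. Hofmann and R. Plato, Convergence results and low-order rates for nonlinear Tikhonov regularization with oversmoothing penalty term, \emph{Electron. Trans. Numer. Anal.} 53 (2020), 313--328.
\bibitem{jt11} Q. Jin and U. Tautenhahn, Implicit iteration methods in Hilbert scales under general smoothness conditions, arXiv:1009.3907 (2010).
\bibitem{kp22} C. Klinkhammer and R. Plato, Analysis of the discrepancy principle for Tikhonov regularization under low order source conditions, arXiv:2212.13366.
\bibitem{mh08} P. Math\'e and B. Hofmann, How general are general source conditions?, \emph{Inverse Problems} 24 (2008), 015009.
\bibitem{mt06} P. Math\'e and U. Tautenhahn, Interpolation in variable Hilbert scales with application to inverse problems, \emph{Inverse Problems} 22 (2006), 2271--2297.
\bibitem{mm08} V. A. Mikhailets and A. A. Murach, Interpolation with a function parameter and refined scale of spaces, arXiv:0712.1135.
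\bibitem{mh22} P. Miller and T. Hohage, Convergence rates for oversmoothing Banach space regularization, \emph{Electron. Trans. Numer. Anal.} 57 (2022), 101--126.
\bibitem{mo66} V. A. Morozov, On the solution of functional equations by the method of regularization, \emph{Soviet Math. Dokl.} 7 (1966), 414--417.
\bibitem{nair99} M. T. Nair, On Morozov's method for Tikhonov regularization as an optimal order yielding algorithm, \emph{Z. Anal. Anwend.} 18 (1999), 37--46.
\bibitem{npt05} M. T. Nair, S. V. Pereverzev and U. Tautenhahn, Regularization in Hilbert scales under general smoothing conditions, \emph{Inverse Problems} 21 (2005), 1851--1869.
\bibitem{na84} F. Natterer, Error bounds for Tikhonov regularization in Hilbert scales, \emph{Appl. Anal.} 18 (1984), 29--37.
\bibitem{ne97} A. Neubauer, On converse and saturation results for Tikhonov regularization of linear ill-posed problems, \emph{SIAM J. Numer. Anal.} 34 (1997), 517--527.
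\bibitem{pe68} J. Peetre, On interpolation functions II, \emph{Acta Sci. Math. (Szeged)} 29 (1968), 91--92.
\bibitem{ta96} U. Tautenhahn, Error estimates for regularization methods in Hilbert scales, \emph{SIAM J. Numer. Anal.} 33 (1996), 2120--2130.
\end{thebibliography}
\end{document}
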